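# On the impossibility of non-trivial accuracy under every linear fairness constraint, with sharp bounds for equal opportunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints can cost accuracy, and Pinzón et al. showed that the cost can be total: for some probabilistic data sources, no predictor with equal opportunity (EO) beats a constant, although the Bayes classifier does. They later characterized the sources for which this happens.

We strengthen their impossibility theorem in two directions. First, we make it sharp. For any number of groups, with any sizes and base rates, we determine exactly how accurate the Bayes classifier can be when EO forces trivial accuracy. With equal base rates the largest possible loss is $3-2\sqrt2\approx0.172$, and it occurs even when the features are independent of the group. Second, we show that the impossibility is not peculiar to EO. For any number of labels, if the groups have the same unique most likely label, then every non-vacuous linear equality constraint forces trivial accuracy on some source. The sizes, the base rates and an atomless feature distribution can all be prescribed.

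## I. Introduction

Equal opportunity [3] requires a predictor to have the same true positive rate in every protected group. Part of its appeal is that a perfect predictor satisfies it. When the label is not determined by the input, however, there is no perfect predictor.

Pinzón, Palamidessi, Piantanida and Valencia [1] proved that EO may then remove all the benefit of looking at the input. On every domain with at least two points, they construct a source in which no EO predictor is more accurate than a constant. Their construction has two groups and two labels, and it chooses the group sizes and base rates to suit the proof.

They ask whether such a source must itself be unfair in some sense, and they propose measuring the gap between the Bayes classifier and the best EO predictor. They also note that their method does not reach statistical parity. This leaves room to hope that the problem is small, that it is confined to skewed populations, or that another constraint would avoid it.

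To examine these possibilities, we fix the joint distribution of group and label, which we call the *table*, and study all sources with that table. The paper makes four contributions.

1. We determine the exact worst-case trade-off between the Bayes error and the best error under exact or approximate EO (Theorem 1).
2. We obtain the sharp form of the theorem of [1], for every table and every number of groups (Theorem 2). The impossibility occurs for every table, unless all base rates equal $1/2$.
3. We prove the impossibility for every non-vacuous linear constraint and any number of labels, provided that the groups share their most likely label (Theorem 3). This hypothesis cannot be dropped (Proposition 1). Several non-linear constraints are also covered (Proposition 2).
4. We address the question about unfair sources:
   - (a) With equal base rates, EO costs at most $3-2\sqrt2$, and equality holds for a source on which it forces trivial accuracy (Theorem 4).
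   - (b) We determine which combinations of four natural independence assumptions prevent the impossibility (Proposition 3).

## II. Related works

The closest works are [1] and its journal version [2], which build on the notion of trivial accuracy from [4]. The journal version describes the trade-off between error and opportunity difference, and characterizes when EO and non-trivial accuracy are compatible. These results analyze a given source under EO. In contrast, we optimize over all sources with given marginals, and we let the constraint be arbitrary. From [1] we borrow essential domains and the construction used in Lemma 1.

The best fair predictor for a given source is well understood through Lagrange multipliers [7, 8, 9, 10], and writing fairness notions as linear moment constraints follows [9]. Our Lemma 2 is a form of that known duality. Designing a source by choosing posteriors with a prescribed mean is the viewpoint of Bayesian persuasion [15].

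There are also several other impossibility results. Those of [5, 6] set different fairness notions against each other, and those of [11, 13] bound the error under statistical parity and equal odds. All four need unequal base rates, while ours do not. Than [12] bounds the overall risk by the irreducible risk of one group when group risks are comparable. Alabdulmohsin [17] shows that imposing fairness on all possible subgroups at once forces a constant classifier, except in degenerate cases. Our Theorem 3 needs only one scalar constraint.

Lastly, it is known that under equal odds a group with uninformative features limits all the others. This follows from the ROC geometry of [3], and [14] gives a recent example. Example 1 uses the same mechanism for EO. To our knowledge, the exact bounds and the theorem for arbitrary linear constraints are new.

## III. Preliminaries

Table I collects the notation. We write $x_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$.

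| Symbol | Meaning |
|---|---|
| $(X,A,Y)$ | Features, group and label |
| $Q,\ \hat Q$ | Soft label and predictor |
| $T$ | Table: the distribution of $(A,Y)$ |
| $p_a,\ n_a$ | $\mathbb P[A=a,Y=1]$ and $\mathbb P[A=a,Y=0]$ |
| $\pi_a,\ \mu_a$ | Size $\mathbb P[A=a]$ and base rate $p_a/\pi_a$ |
| $\tau$ | Trivial accuracy |
| $e^*,\ e_\delta$ | Bayes error, and best error with opportunity difference at most $\delta$ |

*Table I. Notation.*

### Data source

A *source* is a triple $(X,A,Y)$ with $X\in\mathbb R^d$ and $A\in[k]$, where $k\ge2$. The label $Y$ is binary except in Section V-B. All entries of the table are assumed positive. We let $Q=\mathbb E[Y\mid X,A]$, $p=\sum_ap_a$ and $n=\sum_an_a$. For $S\subseteq[k]$ we write $p(S)=\sum_{a\in S}p_a$, and likewise for other vectors.

A source is *two-valued* if $Q$ takes at most two values in each group.

### Classifiers and predictors

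A *predictor* is a measurable function $\hat Q=\hat q(X,A)\in[0,1]$. Given $(X,A)$, the prediction $\hat Y$ equals $1$ with probability $\hat Q$, independently of $Y$.

### Evaluation metrics

The error of a predictor is $\mathbb P[\hat Y\ne Y]$, and its accuracy is $\mathrm{acc}=\mathbb P[\hat Y=Y]$. Its true positive rates are $t_a=\mathbb P[\hat Y=1\mid Y=1,A=a]$. Its *opportunity difference* is $\max_at_a-\min_at_a$, and EO means that this is zero.

The Bayes error is $e^*=\mathbb E\min\{Q,1-Q\}$. For $\delta\in[0,1]$, let $e_\delta$ be the infimum of the error over predictors with opportunity difference at most $\delta$.

The *trivial accuracy* is $\tau=\max_y\mathbb P[Y=y]$, and a predictor is *non-trivial* if $\mathrm{acc}>\tau$. The *advantage* of a source is
$$\mathrm{adv}=(1-e^*)-\tau .$$
A source is *incompatible* with a constraint if $\mathrm{adv}>0$ but no non-trivial predictor satisfies the constraint. Constant predictors satisfy EO, so incompatibility with EO means $e^*<e_0=\min\{p,n\}$.

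## IV. The Bayes error vs fair error region

In this section we determine how small $e^*$ can be while $e_\delta$ is large. Let
$$\mathcal Z=\Big\{z\in[0,\infty)^k:\sum_az_a=p\Big\},\qquad D(z)=\sum_a(z_a-p_a)_+ .$$
For a given source, let
$$W_a(x)=\mathbb E\big[\min\{xQ/p_a,\,1-Q\}\,\mathbf 1_{A=a}\big].$$
Lemma 2 in the supplementary material states that
$$e^*=\sum_aW_a(p_a),\qquad e_\delta=\max_{z\in\mathcal Z}\Big\{\sum_aW_a(z_a)-\delta D(z)\Big\}.\tag{1}$$

**Theorem 1.** *Fix a table $T$, a tolerance $\delta\in[0,1]$ and real numbers $b,e$. Some source with table $T$ has $e^*\le b$ and $e_\delta\ge e$ if and only if there are $z\in\mathcal Z$ and $s\in[0,1]^k$ such that $s_az_a\le n_a$ for all $a$, and*
$$\sum_as_a\min\{p_a,z_a\}\le b,\qquad\sum_as_az_a-\delta D(z)\ge e.\tag{2}$$
*In that case the source can be chosen two-valued.*

*Proof.* Given such a source, take $z$ attaining the maximum in (1). Let $s_a=W_a(z_a)/z_a$, with $s_a=0$ if $z_a=0$. Since $0\le W_a(z_a)\le\min\{z_a,n_a\}$, we have $s_a\in[0,1]$ and $s_az_a\le n_a$. The second inequality in (2) holds by the choice of $z$. For $z_a>0$,
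$$\min\{Q,1-Q\}\ge\min\{1,p_a/z_a\}\cdot\min\{z_aQ/p_a,\,1-Q\}.$$
Integrating over group $a$ gives $W_a(p_a)\ge s_a\min\{p_a,z_a\}$, which also holds when $z_a=0$. Summing gives the first inequality.

Conversely, given $(z,s)$, we split each group into two cells, one of them possibly empty, and let $X$ name the cell. A cell with positive mass $\alpha$ and negative mass $\beta$ contributes $\min\{x\alpha/p_a,\beta\}$ to $W_a(x)$.

- If $z_a\ge p_a$, use the masses $(s_ap_a,\,n_a)$ and $((1-s_a)p_a,\,0)$. Then $W_a(x)=\min\{s_ax,n_a\}$ for $x\ge0$.
- If $z_a<p_a$, use the masses $(p_a,\,s_az_a)$ and $(0,\,n_a-s_az_a)$. Then $W_a(x)=\min\{x,s_az_a\}$ for $x\ge0$.

The table is $T$. In both cases $W_a(z_a)=s_az_a$ and $W_a(p_a)=s_a\min\{p_a,z_a\}$. Now (1) and (2) give $e^*\le b$ and $e_\delta\ge e$. ∎

This determines the worst case of the accuracy gap that [1] proposed to measure.

**Corollary 1.** *The maximum of $e_\delta-e^*$ over sources with table $T$ is*
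$$\max_{z\in\mathcal Z}\ \sum_{a:\,z_a>p_a}(z_a-p_a)\big(\min\{1,n_a/z_a\}-\delta\big).\tag{3}$$
*For $k=2$ and $\delta=0$, it equals $\max\big\{p_2\min\{1,n_1/p\},\ p_1\min\{1,n_2/p\}\big\}$.*

*Proof.* The second left-hand side in (2) exceeds the first by $\sum_a(z_a-p_a)_+(s_a-\delta)$. Taking each $s_a$ as large as allowed gives (3), and the maximum exists by compactness. For $k=2$ and $\delta=0$, the sum has at most one term. That term increases with $z_a$, so it is largest at $z_a=p$. ∎

## V. Strong impossibility results

We use the same domains as [1].

**Definition 1.** The *essential range* of a random vector is the set of points all of whose neighborhoods have positive probability. An *essential domain* is a set $\mathcal X\subseteq\mathbb R^d$ that is the essential range of some random vector. A source is *on* $\mathcal X$ if $X$ has essential range $\mathcal X$ within every group.

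### A. The sharp theorem for equal opportunity

For a table $T$, define
$$\Gamma(T)=\begin{cases}\displaystyle\max_{S\subseteq[k]}\ \min\{p(S),\ n(S^c)-p(S^c)\}&\text{if }p\le n,\\[2ex]\displaystyle\max_{z\in\mathcal Z,\ z_a\ge n_a\ \forall a}\ \sum_an_a(1-p_a/z_a)_+&\text{if }p>n.\end{cases}$$
For two groups, with $\bar a$ denoting the group other than $a$, the two cases reduce respectively to
$$\max_a\min\{p_a,(n_{\bar a}-p_{\bar a})_+\}\qquad\text{and}\qquad\max_a\frac{n_a(p_{\bar a}-n_{\bar a})_+}{p-n_{\bar a}}.\tag{4}$$

**Theorem 2.** *Let $T$ be any table, and let $\mathcal X$ be any essential domain with $|\mathcal X|\ge2$.*

1. *Every source with table $T$ that is incompatible with EO has $\mathrm{adv}\le\Gamma(T)$.*
2. *$\Gamma(T)>0$ if and only if some base rate differs from $1/2$.*
3. *If $\Gamma(T)>0$, some source on $\mathcal X$ with table $T$ is incompatible with EO and has $\mathrm{adv}=\Gamma(T)$.*
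4. *For $0<\gamma<\Gamma(T)$, some source with table $T$ and essential range $\mathcal X\times[k]\times\{0,1\}$ is incompatible with EO and has $\mathrm{adv}\ge\gamma$.*

*Proof.* See the supplementary material. The main step is Theorem 1 with $\delta=0$ and $e=\min\{p,n\}$, where the constraints leave no freedom in $s$. ∎

Claim 4 contains the impossibility theorem of [1]. In addition, the table is now arbitrary and the loss of accuracy is arbitrarily close to the largest possible. That loss can approach $1/2$: if $p_1=n_2=(1-\varepsilon)/2$ and $p_2=n_1=\varepsilon/2$, with $0<\varepsilon<1/2$, then $\Gamma(T)=1/2-\varepsilon$.

A much simpler formula for general $k$ is unlikely. If all base rates are $1/3$, then $\Gamma(T)=\frac13\max_S\min\{\pi(S),\pi(S^c)\}$. Deciding whether this equals $1/6$ is the NP-complete partition problem.

### B. Every linear constraint

We now allow labels in $\{0,\dots,m-1\}$, with $m\ge2$. The soft label $Q=q(X,A)$, the predictor $\hat Q$ and the base rate $\mu_a$ become probability vectors indexed by the labels. The Bayes accuracy is $\mathbb E\max_yQ_y$.

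Fix a table and a distribution of $(X,A)$ with the same group sizes. Call a source *admissible* if it has these two marginals.

**Definition 2.** A *linear constraint* is an equation
$$\mathbb E\big[c(X,A,Y,\hat Y)\big]=0,$$
where $c$ is bounded and measurable, and may depend on the two fixed marginals. It is *vacuous* if every predictor satisfies it on every admissible source.

Statistical parity, EO, equal false positive rates, equal odds and equal accuracy are all conjunctions of such constraints. So are their multi-class versions, and statistical parity within finitely many strata of $X$. A source that is incompatible with one member of a conjunction is incompatible with the whole conjunction.

**Theorem 3.** *Fix a table in which one label is the unique most likely label of every group, and fix any atomless distribution of $(X,A)$ with the same group sizes. Then for every non-vacuous linear constraint there is an admissible source that is incompatible with it and has $Q_y>0$ for all $y$.*

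*If $c$ does not depend on $x$, then for every essential domain $\mathcal X$ with $|\mathcal X|\ge2$ there is also an incompatible source with the given table and essential range $\mathcal X\times[k]\times\{0,\dots,m-1\}$.*

*Proof.* The full proof is in the supplementary material, and we describe its plan here. Let $0$ be the common label. We keep it optimal outside a small set $S$ of inputs, and we choose $Q$ on $S$ according to three cases.

1. The constant prediction $0$ violates the constraint on some admissible source. We make every non-trivial predictor so close to this constant that it also violates the constraint.
2. The constraint distinguishes predicting $j$ from predicting $0$ at some posterior where the two labels are tied. We break the tie slightly in favor of $j$ on $S$. Repairing the constraint then costs at least what predicting $j$ gains.
3. Otherwise, the constraint says that a weighted average of the local gains in accuracy is zero. We allow gains only where the weight is largest, so the losses that must balance them are at least as large. ∎

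Apart from ties, the hypothesis on the table is necessary.

**Proposition 1.** *Suppose that no label is most likely in all groups at once, and that the distribution of $(X,A)$ is atomless. Then some non-vacuous linear constraint is satisfied by a non-trivial predictor on every admissible source.*

*Proof.* Require $\sum_y\mathbb P[\hat Y=y\mid Y=y,A=a]$ to be the same for $a=1$ and $a=2$. The predictor that outputs a most likely label of the group makes both sums equal to $1$. Its accuracy is $\sum_a\max_y\mathbb P[A=a,Y=y]$, which exceeds $\tau$ by hypothesis.

By atomlessness, there is an admissible source in which $(X,A)$ determines $Y$. On it, predicting $Y$ in group 1 and a constant elsewhere gives the sums $m$ and $1$. Hence the constraint is not vacuous. ∎

The construction also reaches non-linear constraints. For binary labels, let $\Theta\in\mathbb R^{2k}$ have coordinates $\Theta_{a,y}=\mathbb P[A=a,Y=y,\hat Y=1]$.

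**Proposition 2.** *Let $T$ be a binary table with all base rates below $1/2$. Let $\Phi$ be a real function, differentiable at $0$, with $\partial_{a,0}\Phi(0)+\partial_{a,1}\Phi(0)\ne0$ for some $a$. On every essential domain with at least two points, some source with table $T$ is incompatible with the constraint $\Phi(\Theta)=0$.*

The proof is in the supplementary material. The false omission rate of group $a$ is $(p_a-\Theta_{a,1})/(\pi_a-\Theta_{a,0}-\Theta_{a,1})$, and its two partial derivatives at $0$ sum to $(2\mu_a-1)/\pi_a\ne0$. For the $F_1$ score $2\Theta_{a,1}/(p_a+\Theta_{a,0}+\Theta_{a,1})$, they sum to $2/p_a$. Thus equality of either quantity between two groups is covered.

## VI. Fair vs unfair sources

We return to EO and binary labels, and to the question of whether an incompatible source must be unfair. The most common formal meaning of a fair source is that the base rates are equal, that is, $Y\perp A$. This assumption limits the loss without removing it.

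**Theorem 4.** *If $Y\perp A$, then for every $k\ge2$ and $\delta\in[0,1]$,*
$$e_\delta-e^*\le(1-\delta)(3-2\sqrt2).$$
*For every $k$, there is one source that attains equality for all $\delta$, is incompatible with EO, and satisfies both $Y\perp A$ and $X\perp A$.*

*Proof.* Let $\mu=p$ be the common base rate. Fix $z\in\mathcal Z$, and let $S=\{a:z_a>p_a\}$ and $\sigma=\pi(S)$. We may assume $S\neq\emptyset$. Since $x-\delta\le(1-\delta)x$ for $x\le1$, the sum in (3) is at most $(1-\delta)G$, where
$$G=\sum_{a\in S}\min\{z_a-p_a,\ n_a(1-p_a/z_a)\}.$$
We have $z(S)\le\mu$, so Cauchy–Schwarz gives $\sum_{a\in S}\pi_a^2/z_a\ge\sigma^2/\mu$. Using each term of the minimum in turn,
$$G\le\mu(1-\sigma),\qquad G\le(1-\mu)\Big(\sigma-\mu\sum_{a\in S}\frac{\pi_a^2}{z_a}\Big)\le(1-\mu)\sigma(1-\sigma).$$
Adding $\sigma$ times the first bound to the second yields
$$G\le\frac{\sigma(1-\sigma)}{1+\sigma}=3-(1+\sigma)-\frac2{1+\sigma}\le3-2\sqrt2 .$$
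Example 1 proves the remaining claim. ∎

**Example 1.** Let $\mu=1-1/\sqrt2$ and $\pi_1=\sqrt2-1$, with the other group sizes arbitrary. Let $X$ be Bernoulli$(\mu)$ and independent of $A$. In group 1, let $Y$ be an independent Bernoulli$(\mu)$ variable. In the other groups, let $Y=X$. Then $Y\perp A$ and $e^*=\pi_1\mu$.

In group 1, every predictor has false positive rate $t_1$, and $n_1=\pi_1(1-\mu)=\mu$. So a predictor with opportunity difference at most $\delta$ has error at least
$$\sum_a\pi_a\mu(1-t_a)+\mu t_1=\mu-\mu\sum_a\pi_a(t_a-t_1)\ge\mu-\delta\mu(1-\pi_1).$$
Hence $e_\delta-e^*\ge(1-\delta)\mu(1-\pi_1)=(1-\delta)(3-2\sqrt2)$. The Bayes accuracy is about $0.879$, while no EO predictor exceeds $\tau=1-\mu\approx0.707$.

Fairness of a source can also be expressed by other independence conditions:

- (I1) $Y\perp A$;
- (I2) $X\perp A$;
- (I3) $Y\perp A\mid X$;
- (I4) $X\perp A\mid Y$.

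**Proposition 3.** *A set of these conditions excludes incompatibility with EO if and only if it contains one of the pairs* {I1, I4}, {I2, I3} *or* {I3, I4}. *In each of these cases the Bayes classifier itself satisfies EO.*

*Proof.* Each of the first two pairs implies $(X,Y)\perp A$, and hence the third pair. Under I3 the Bayes classifier $\mathbf 1_{Q>1/2}$ is a function of $X$. Under I4 every function of $X$ satisfies EO.

A set that contains none of the three pairs is a subset of {I1, I2}, {I1, I3} or {I2, I4}. Example 1 satisfies I1 and I2. Replacing $X$ by $X+2A$ in that example gives an incompatible source satisfying I1 and I3.

For I2 and I4, let $X$ be independent of $(A,Y)$. Give group 1 size $1/2$ and base rate $1/4$, and give all other groups base rate $3/4$. The Bayes accuracy is $3/4$. In each group the true and false positive rates coincide, so EO makes $\hat Y$ independent of $Y$. Its accuracy is then $\tau=1/2$. ∎

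In terms of these four conditions, the question has a negative answer: they prevent the impossibility only when they make EO cost nothing at all.

## VII. Conclusion and future work

For EO, we determined the largest advantage that an incompatible source can have, for every table. We also showed that when the groups share their most likely label, no non-vacuous linear constraint avoids the impossibility.

The advantage produced by Theorem 3 depends on the constraint and may be small. It would be useful to have sharp values, like $\Gamma(T)$, for other constraints and for more labels. We have not treated tables with tied most likely labels in Theorem 3, nor equal precision, which is undefined at a constant classifier. Individual fairness and the effects of sampling also remain outside our results.

## Supplementary Material

### A. Impossibility theorem for equal opportunity

*Proof of Theorem 2.*

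**Part 1. The largest advantage.** No EO predictor is non-trivial exactly when $e_0\ge\min\{p,n\}$. Apply Theorem 1 with $\delta=0$ and $e=\min\{p,n\}$. The largest advantage among such sources is the maximum of
$$\min\{p,n\}-\sum_as_a\min\{p_a,z_a\}\tag{5}$$
over $z\in\mathcal Z$ and $s\in[0,1]^k$ with $s_az_a\le n_a$ and $\sum_as_az_a\ge\min\{p,n\}$. A two-valued source attains it.

*Case $p\le n$.* Since $\sum_az_a=p$, the constraints say that $s_az_a=z_a\le n_a$ for all $a$. Then (5) equals
$$\sum_a(p_a-z_a)_+=\max_S\{p(S)-z(S)\}.$$
For fixed $S$, we have $z(S)\ge(p-n(S^c))_+$. Equality is attainable, because this number lies in $[0,n(S)]$ and the remaining mass $\min\{p,n(S^c)\}$ lies in $[0,n(S^c)]$. Finally,
$$p(S)-(p-n(S^c))_+=\min\{p(S),\ n(S^c)-p(S^c)\}.$$
So the maximum is $\Gamma(T)$. The sets $S=\emptyset$ and $S=[k]$ contribute $0$, which gives the first formula in (4).

*Case $p>n$.* Now the constraints say that $s_az_a=n_a$ for all $a$, that is, $z_a\ge n_a$ and $s_a=n_a/z_a$. Then (5) equals $\sum_an_a(1-p_a/z_a)_+$, and its maximum is again $\Gamma(T)$. For $k=2$ at most one term is positive, and it is largest at $z_a=p-n_{\bar a}$. This gives the second formula in (4).

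Claim 1 follows. Claim 3 follows by moving the two-valued source to $\mathcal X$ with Lemma 1.

**Part 2. Positivity.** If $p_a=n_a$ for all $a$, the definition gives $\Gamma(T)=0$. Suppose otherwise.

If $p\le n$, some group $a$ has $n_a>p_a$, and $S=[k]\setminus\{a\}$ gives a positive value. If $p>n$, infinitely many $z\in\mathcal Z$ satisfy $z_a\ge n_a$ for all $a$, because $k\ge2$. Any of them other than $(p_a)_a$ has a coordinate $z_a>p_a$, and so gives a positive value. This proves Claim 2.

**Part 3. Full essential range.** Start from the source of Claim 3. For $0<\theta<1$, replace $Q$ by $Q'=(1-\theta)Q+\theta\mu_A$. The table is unchanged. Since $Q'$ is bounded away from $0$ and $1$, the essential range is $\mathcal X\times[k]\times\{0,1\}$.

The map $v\mapsto\min\{xv/p_a,1-v\}$ is concave. Hence the new source satisfies, for $x\ge0$,
$$W'_a(x)\ge(1-\theta)W_a(x)+\theta\min\{x,n_a\}\ge W_a(x).$$
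By (1), $e_0$ does not decrease. Since $|Q'-Q|\le\theta$, the Bayes error grows by at most $\theta$. Taking $\theta=\Gamma(T)-\gamma$ proves Claim 4. ∎

### B. Impossibility theorem for arbitrary constraints

Write $U=(X,A)$, and assume that the common most likely label is $0$. An admissible source is a measurable map $q$ from inputs to probability vectors such that $\mathbb E[q(U)\mid A=a]=\mu_a$ for all $a$.

A probability vector $v$ has *margin* $\rho>0$ if $v_y\ge\rho$ for all $y$ and $v_0-v_j\ge\rho$ for all $j\ne0$. By hypothesis, the vectors $\mu_a$ have a common positive margin. Lemma 3 lets us *plant* arbitrary posteriors on a small set, while keeping the source admissible and keeping a margin elsewhere. By atomlessness, every set of positive probability has subsets of arbitrarily small positive probability.

*Proof of Theorem 3.* Scale $c$ so that $|c|\le1/2$. For an input $u$, a label $j\ne0$ and $v\in\mathbb R^m$, define
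$$d_j(u,v)=\sum_yv_y\big(c(u,y,j)-c(u,y,0)\big),\qquad g(q)=\mathbb E\sum_yq_y(U)\,c(U,y,0).$$
The map $d_j(u,\cdot)$ is linear, and $|d_j(u,v)|\le\|v\|_1$. For every admissible source and every predictor,
$$\mathrm{acc}-\tau=\mathbb E\sum_{j\ne0}\hat Q_j(Q_j-Q_0),\tag{6}$$
$$\mathbb E[c(U,Y,\hat Y)]=g(q)+\mathbb E\sum_{j\ne0}\hat Q_j\,d_j(U,Q).\tag{7}$$

In each case below we plant strictly positive vectors $v$ with $\max_jv_j>v_0$ on a set $S$ of small probability $\eta>0$. The resulting source therefore has all $Q_y>0$, and $\mathrm{adv}=\mathbb E[\max_yQ_y-Q_0]>0$. It remains to show that no non-trivial predictor satisfies the constraint.

**Case 1. Some admissible $q'$ has $g(q')\ne0$.**

The function $\theta\mapsto g((1-\theta)\mu_A+\theta q')$ is affine and non-zero at $\theta=1$, so it has at most one zero. A small $\theta$ therefore gives an admissible $q^\circ$ that has $g(q^\circ)\ne0$ and some margin $2\rho$ everywhere. If $c$ does not depend on $x$, then $g$ is constant on admissible sources, and we take $q^\circ=\mu_A$.

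Starting from $q^\circ$, plant a fixed strictly positive vector with $v_1>v_0$ on $S$. By (6), a non-trivial predictor satisfies
$$0<\eta-\rho\,\mathbb P[\hat Y\ne0,\ U\notin S],$$
so $\mathbb P[\hat Y\ne0]\le\eta(1+1/\rho)$. Lemma 3 also gives $|g(q)-g(q^\circ)|\le2\eta$. By (7),
$$\big|\mathbb E[c(U,Y,\hat Y)]-g(q^\circ)\big|\le\eta(3+1/\rho).$$
For small $\eta$, the right-hand side is less than $|g(q^\circ)|$. So every non-trivial predictor violates the constraint.

**Reduction for the remaining cases.** From now on, $g$ vanishes on all admissible sources. We plant starting from $q^\circ=\mu_A$, which has some margin $2\rho$. For $\lambda\in\mathbb R$ and $j\neq0$, let
$$h_j=Q_j-Q_0+\lambda\,d_j(U,Q).$$
By (6) and (7), a predictor that satisfies the constraint has $\mathrm{acc}-\tau=\mathbb E\sum_{j\ne0}\hat Q_jh_j$. It thus suffices to find a planted source and a number $\lambda$ such that all $h_j\le0$ almost surely.

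Let $F_j$ be the set of strictly positive probability vectors $v$ with $v_0=v_j$ and $v_0>v_i$ for all $i\notin\{0,j\}$.

**Case 2. For some $j\neq0$ and $v\in F_j$, we have $\mathbb P[d_j(U,v)\ne0]>0$.**

Replacing $c$ by $-c$ if necessary, there is $\beta\in(0,1/2]$ such that $\{u:d_j(u,v)\le-2\beta\}$ has positive probability. Let $S$ be a small subset of it. Choose $\lambda>0$ such that
$$\lambda\le\min\{\rho,v_0\},\qquad2\lambda\le v_0-v_i\quad\text{for all }i\notin\{0,j\}.$$
Let $\varepsilon=\lambda\beta/2$. Plant on $S$ the vector obtained from $v$ by moving mass $\varepsilon$ from label $0$ to label $j$. It is strictly positive because $\varepsilon<v_0$. There are three inequalities to check.

- On $S$, we have $d_j(U,Q)\le-2\beta+2\varepsilon\le-\beta$. Hence $h_j\le2\varepsilon-\lambda\beta=0$.
- On $S$, for $i\notin\{0,j\}$, we have $h_i\le-2\lambda+\varepsilon+\lambda\le0$.
- Off $S$, for every $i\ne0$, we have $h_i\le-\rho+\lambda\le0$.

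**Case 3. For every $j\neq0$ and $v\in F_j$, we have $d_j(U,v)=0$ almost surely.**

The positive multiples of the vectors in $F_j$ form a non-empty relatively open subset of the hyperplane $\{v\in\mathbb R^m:v_0=v_j\}$. So $F_j$ contains a basis of this hyperplane. Applying the assumption to that finite basis, we see that almost surely $d_j(U,\cdot)$ vanishes on the whole hyperplane. Hence, almost surely and for all $v$,
$$d_j(U,v)=\kappa_j(U)(v_j-v_0),\qquad\text{where }\kappa_j(u)=c(u,j,j)-c(u,j,0).$$
If all $\kappa_j$ vanished almost surely, (7) would make the constraint vacuous. So, replacing $c$ by $-c$ if necessary, the function $\kappa=\max_{j\ne0}\kappa_j$ has essential supremum $K\in(0,1]$.

If $\mathbb P[\kappa=K]>0$, let $\theta=K$ and let $S$ be a small subset of $\{\kappa=K\}$. Otherwise, $\mathbb P[\kappa\ge\theta]$ is positive for $\theta<K$ and tends to $0$ as $\theta\uparrow K$. In that situation take $\theta\in(0,K)$ close to $K$, and let $S=\{\kappa\ge\theta\}$. Either way, $\kappa\ge\theta$ on $S$, and $\kappa\le\theta$ almost surely off $S$.

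At $u\in S$, plant the probability vector proportional to the following weights:

- weight $2$ for label $0$;
- weight $3$ for each $j\neq0$ with $\kappa_j(u)\ge\theta$;
- weight $1$ for every other label.

At least one label has weight $3$, as required. With $\lambda=-1/\theta$,
$$h_j=\big(1-\kappa_j(U)/\theta\big)(Q_j-Q_0).$$
On $S$, the second factor is positive when the first is non-positive, and negative when the first is positive. Off $S$, the first factor is non-negative and the second is negative. So all $h_j\le0$ almost surely.

**Other domains.** Suppose that $c$ does not depend on $x$. In all three cases, $Q$ is then constant on $S$ and constant off $S$ within each group, so the source is two-valued. Both the constraint and the accuracy depend only on the distribution of $(A,Y,\hat Y)$. Lemma 1 therefore gives an incompatible source on $\mathcal X$. Its essential range is full because all $Q_y>0$. ∎

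*Proof of Proposition 2.* By Lemma 1, it suffices to construct a two-valued source with an atomless input distribution. Start from $\mu_A$, which has some margin $2\rho$. Plant the posterior $(1/2-\varepsilon,\,1/2+\varepsilon)$ on a set $S$ of small probability $\eta>0$ inside group $a$. Then $\mathrm{adv}>0$.

For a non-trivial predictor, let $w=\mathbb P[\hat Y=1,U\in S]$ and $w'=\mathbb P[\hat Y=1,U\notin S]$. By (6), $\rho w'<2\varepsilon w$. In particular, $0<w\le\eta$. Let $\xi\in\mathbb R^{2k}$ equal $1/2$ in the two coordinates of group $a$, and $0$ elsewhere. Then
$$\|\Theta-w\xi\|_1\le2\varepsilon w+w'\le2\varepsilon(1+1/\rho)\,w.$$
By hypothesis, $L=|\nabla\Phi(0)\cdot\xi|$ is positive. Fix $\varepsilon$, independently of $\eta$, so small that this bound implies $|\nabla\Phi(0)\cdot\Theta|\ge Lw/2$ and $\|\Theta\|_1\le2w$.

If $\Phi(0)=0$, differentiability gives $|\Phi(\Theta)|\ge Lw/4>0$ for all non-trivial predictors once $\eta$ is small. If $\Phi(0)\ne0$, continuity at $0$ gives $\Phi(\Theta)\ne0$ once $\eta$ is small. ∎

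### C. Lemmas

**Lemma 1** (Change of domain). *For any number of labels, the set of distributions of $(A,Y,\hat Y)$ attained by predictors depends only on the distribution of $(A,Q)$. For a two-valued source, this distribution can be realized on any essential domain $\mathcal X$ with $|\mathcal X|\ge2$.*

*Proof.* We have $\mathbb P[A=a,Y=y,\hat Y=j]=\mathbb E[\mathbf 1_{A=a}Q_y\hat Q_j]$. This is unchanged if $\hat Q$ is replaced by $\mathbb E[\hat Q\mid A,Q]$. Every measurable map from $(A,Q)$ to probability vectors is a predictor, so the first claim follows.

For the second claim we follow [1]. Take a random vector $V$ with essential range $\mathcal X$, and distinct points $x_1,x_2\in\mathcal X$. Let $\mathcal X_1$ consist of the points of $\mathcal X$ that are at least as close to $x_1$ as to $x_2$, and let $\mathcal X_2=\mathcal X\setminus\mathcal X_1$. Each $\mathcal X_i$ contains a relative neighborhood of $x_i$, so $\mathbb P[V\in\mathcal X_i]>0$.

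Suppose that in group $a$ the soft label takes the values $v^1,v^2$ with positive probabilities $r_1,r_2$. If it takes only one value, let $v^1=v^2$ and $r_1=r_2=1/2$. Given $A=a$, choose $i$ with probability $r_i$, and draw $X$ from the distribution of $V$ conditioned on $\mathcal X_i$. Set $q(x,a)=v^i$ on $\mathcal X_i$. This reproduces the distribution of $(A,Q)$. Within each group, $X$ has the same null sets as $V$, and hence the same essential range. ∎

**Lemma 2** (Duality). *The identities (1) hold for every source with binary labels.*

*Proof.* The first identity is the definition of $e^*$.

For $r\in[0,1]$, let $\phi_a(r)$ be the infimum of $\mathbb P[\hat Y=1,Y=0,A=a]$ over predictors with $1-t_a=r$. Constant predictors show that $\phi_a$ is finite, and mixing predictors shows that it is convex. Define $f(r)=\sum_a(p_ar_a+\phi_a(r_a))$ on $[0,1]^k$, and $f=+\infty$ elsewhere. Let
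$$C=\{r\in\mathbb R^k:\max_ar_a-\min_ar_a\le\delta\}.$$
A predictor can be chosen separately in each group, so $e_\delta=\inf_Cf$.

We use the following case of Fenchel's duality theorem [16, Theorem 31.1]. If $f$ is a proper convex function on $\mathbb R^k$, $C$ is a convex set, and the relative interiors of $\operatorname{dom}f$ and $C$ intersect, then
$$\inf_Cf=\max_{\lambda\in\mathbb R^k}\Big\{\inf_r\big(f(r)+\lambda\cdot r\big)-\sup_{r\in C}\lambda\cdot r\Big\}.$$
Here $(1/2,\dots,1/2)$ lies in both relative interiors. The supremum over $C$ is infinite unless $\sum_a\lambda_a=0$, and in that case it equals $\delta\sum_a(\lambda_a)_+$.

Put $z_a=p_a+\lambda_a$. The infimum over $r$ splits over the groups, and group $a$ contributes
$$\inf_{\hat Q}\ \mathbb E\Big[\big((1-\hat Q)z_aQ/p_a+\hat Q(1-Q)\big)\mathbf 1_{A=a}\Big]=W_a(z_a).$$
This proves the second identity with $z$ ranging over all real vectors of sum $p$.

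It remains to remove negative coordinates. Every $W_a$ is 1-Lipschitz, and $W_a(x)=x$ for $x\le0$. If $z_a<0$, raise it to $0$, and take the same total amount from the coordinates with $z_i>p_i$, without lowering any of them below $p_i$. This is possible because $D(z)=\sum_i(p_i-z_i)_+>|z_a|$. The sum $\sum_iW_i(z_i)$ does not decrease, and $D(z)$ does not increase. Repeating this step gives a maximizer in $\mathcal Z$. ∎

**Lemma 3** (Planting). *Let $q^\circ$ be admissible, with margin $2\rho$ everywhere. There is $\eta_0>0$ with the following property. For every set $S$ with $\eta=\mathbb P[U\in S]\le\eta_0$, and every measurable map $v$ from $S$ to probability vectors, there is an admissible $q$ such that:*

1. *$q=v$ on $S$;*
2. *off $S$, $q$ has margin $\rho$, and $q-q^\circ$ is constant within each group;*
3. *$\mathbb E\|q(U)-q^\circ(U)\|_1\le4\eta$.*

*Proof.* Choose $\eta_0<\min_a\pi_a$ such that $2\eta_0/(\pi_a-\eta_0)\le\rho$ for all $a$. Let $q=v$ on $S$. Off $S$, in group $a$, let $q=q^\circ+r_a$, where
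$$r_a=\frac{\mathbb E\big[(q^\circ(U)-v(U))\,\mathbf 1_{U\in S,\,A=a}\big]}{\mathbb P[U\notin S,\ A=a]}.$$
The coordinates of $r_a$ sum to zero, and $\|r_a\|_1\le2\eta/(\pi_a-\eta)\le\rho$. Hence $q$ is a probability vector with margin $\rho$ off $S$. The definition of $r_a$ preserves the mean in each group, so $q$ is admissible. Finally, $S$ and its complement each contribute at most $2\eta$ to $\mathbb E\|q(U)-q^\circ(U)\|_1$. ∎
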